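# A BARYCENTRIC ERROR BOUND CHARACTERIZES EXACT PENALIZATION OF ALL $C^2$ OBJECTIVES IN NONLINEAR PROGRAMS WITH $C^{2,1}$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weakest constraint qualification for local image regularity, that is, for local exactness of the Gerstewitz penalty function. For finitely many $C^{2,1}$ constraints in $\mathbb R^n$, the penalty function is exact at a point for every $C^2$ objective locally minimized there if and only if a barycentric error bound holds: each nearby point can be rounded at random to the feasible set, with bias and mean square displacement bounded by a multiple of its constraint violation. Equivalently, a square root error bound holds and the nearby projection problems have uniformly bounded Lagrange multipliers. The condition lies strictly between the linear error bound and Guignard's qualification. For $C^{1,\alpha}$ objectives with $0<\alpha<1$, the linear error bound is necessary. The characterization fails for $C^3$ objectives and for $C^{2,\alpha}$ constraints. If the objective may depend on one additional free variable, it holds for $C^\infty$ objectives and continuous constraints given by a solid convex cone, with the variable in a Hilbert space. For products of two affine functions, the condition reduces to Guignard's qualification at all nearby feasible points.

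**Keywords.** Constraint qualification; Error bound; Exact penalty function; Gerstewitz function; Image space analysis; Regularity condition.

## 1. Introduction

A constraint qualification is an assumption on the constraints alone that yields a desired conclusion for a whole class of objectives. For the Karush-Kuhn-Tucker conditions, the weakest such assumption is known. Gould and Tolle [1] proved that Guignard's condition [2] holds at a point exactly when every differentiable objective locally minimized there has Lagrange multipliers. This paper treats the corresponding question for exact penalization.

In image space analysis [3], exactness of a penalty function is expressed by the condition $\operatorname{cl}\operatorname{cone}\mathscr E\cap\mathscr H_u=\emptyset$ on the extended image $\mathscr E$ of the problem. Dien, Mastroeni, Pappalardo and Quang [4] studied it in finite dimensions. Yao, Tammer and Günther [5] established its equivalence with exactness in Banach spaces by means of the Gerstewitz function. The condition is also equivalent to calmness [6, 7], and to strong duality for the sharp augmented Lagrangian [8]. These characterizations involve the objective and the optimal value, so they do not say which constraint systems produce regular problems.

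For locally Lipschitz objectives the answer is classical. Let $\mathscr R$ be the feasible set and $\varphi$ the constraint violation. The linear error bound
$$\operatorname{dist}(x,\mathscr R)\le\kappa\varphi(x)\quad\text{for all }x\text{ near }\bar x \tag{EB}$$
is sufficient, and the objective $-\operatorname{dist}(\cdot,\mathscr R)$ shows that it is necessary; see [6, 7, 9]. Recent sufficient conditions based on error bounds, growth or subdifferential separation can be found in [8, 10, 11].

For smooth objectives, (EB) is too strong. Exactness without the standard qualifications has been proved for 2-regular equality constraints [12], and for complementarity constraints under second order conditions [13, 14]. Related results are the Lipschitz continuity of control costs under an index condition [15] and the exact concave penalties of [16, 17]. The last of these use the fact that a concave function on a polytope is minimized at a vertex, which is a precursor of the rounding used below. We know of no earlier necessary and sufficient condition for $C^2$ objectives.

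Our condition replaces the nearest feasible point in (EB) by a random feasible point $Y$:
$$\inf_Y\big\{|\mathbb EY-x|+\mathbb E|Y-x|^2\big\}\le\kappa\varphi(x)\quad\text{for all }x\text{ near }\bar x. \tag{BEB}$$
The main result, Theorem 4.1, concerns finitely many $C^{2,1}$ constraints in $\mathbb R^n$. It states that (BEB) is necessary and sufficient for local exactness for all $C^2$ objectives locally minimized at $\bar x$, and it gives an equivalent condition in terms of multipliers.

Sufficiency follows from Taylor's formula. Necessity is more delicate, because the hypothesis concerns a single point and gives no control of the penalty parameters, whereas (BEB) is uniform on a neighborhood. In particular, the property propagates from one feasible point to all nearby ones, which is not true of the qualifications of Abadie and Guignard. For the same constraints, Theorem 4.2 shows that exactness for all $C^{1,\alpha}$ objectives, with a fixed $\alpha\in(0,1)$, already forces (EB).

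Section 2 fixes the notation and recalls the tools. Section 3 studies (BEB) for general cone constraints and proves its necessity when the objective may contain a free variable. Section 4 contains the main theorems. Section 5 treats complementarity and related constraints, and shows that the smoothness classes in Theorem 4.1 cannot be changed to $C^3$ for the objective or $C^{2,\alpha}$ for the constraints. Section 6 concludes.

## 2. Preliminaries

Let $X$ be a real Hilbert space with norm $|\cdot|$ and closed balls $B(x,\delta)$. Let $Z$ be a Banach space, $K\subset Z$ a closed convex cone, $e\in\operatorname{int}K$, and $g:X\to Z$ continuous. A function is of class $C^{k,\alpha}$ if its $k$-th derivative is locally Hölder continuous with exponent $\alpha\in(0,1]$. We consider
$$\min\{f(x):x\in\mathscr R\},\qquad \mathscr R:=\{x\in X:g(x)\in K\},\tag{P}$$
and fix $\bar x\in\mathscr R$. Put
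$$\tau(v):=\inf\{t\ge0:v+te\in K\},\qquad\varphi(x):=\tau(g(x)).$$
The function $\tau$ is the positive part of a Gerstewitz function. It is continuous, sublinear and nonincreasing with respect to $K$. The functions $f+\rho\varphi$ are the penalty functions of [5, Definition 4.2] with the largest admissible set parameter.

By a *nonlinear program* we mean the case $X=\mathbb R^n$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$, in which $\varphi=\max\{0,-g_1,\dots,-g_m\}$. Equations are included as pairs of inequalities.

For $\delta>0$, define
$$\mathscr E^\delta:=\{(f(\bar x)-f(x),g(x)):x\in B(\bar x,\delta)\}-(\mathbb R_+\times K),\qquad \mathscr H_u:=\{(u,0):u>0\}.$$
The local image regularity condition of [5] is
$$\operatorname{cl}\operatorname{cone}\mathscr E^\delta\cap\mathscr H_u=\emptyset\quad\text{for some }\delta>0.\tag{LIRC2}$$
We use [5, Theorem 4.5 and Remark 4.1] in the following form.

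**Lemma 2.1.** *Condition (LIRC2) holds if and only if $\bar x$ is a local minimizer of $f+\rho\varphi$ for some $\rho\ge0$.*

*Proof.* If $f+\rho\varphi\ge f(\bar x)$ on $B(\bar x,\delta)$, then the closed cone $\{(u,v):u\le\rho\tau(v)\}$ contains $\mathscr E^\delta$ and misses $\mathscr H_u$. If no $\rho$ works on this ball, it contains points $x_k$ with $u_k:=f(\bar x)-f(x_k)>k\varphi(x_k)$. Then $(u_k,-\varphi(x_k)e)\in\mathscr E^\delta$, and these vectors divided by $u_k$ tend to $(1,0)$. □

**Definition 2.1.** The constraints are *image regular at $\bar x$ for a class of objectives* if (LIRC2) holds for every $f$ in that class for which $\bar x$ is a local solution of (P).

A *rounding* is a random vector that takes finitely many values, all in $\mathscr R$. Infima over $Y$ are always taken over roundings.

**Lemma 2.2.** *For $h:\mathscr R\to\mathbb R_+$, $x\in X$ and $\varepsilon>0$,*
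$$\inf_Y\{\mathbb Eh(Y)+\varepsilon|\mathbb EY-x|\}=\sup_{|p|\le\varepsilon}\ \inf_{y\in\mathscr R}\{h(y)+\langle p,y-x\rangle\}.$$

*Proof.* The expression $\mathbb E[h(Y)+\langle p,Y-x\rangle]$ is affine in the law of $Y$, which ranges over a convex set. It is affine and weakly continuous in $p$, which ranges over a weakly compact ball. Fan's minimax theorem [18] therefore permits the interchange of the infimum and the supremum. □

We also need two facts on polyhedral cones in $\mathbb R^n$.

- By Hoffman's lemma [19], the distance to a cone defined by finitely many linear equations and inequalities is at most a constant times their largest violation.
- By Carathéodory's theorem, every element $q$ of a finitely generated cone is a nonnegative combination of linearly independent generators. Hence the sum of the coefficients can be bounded by a constant times $|q|$.

For a nonlinear program and $y\in\mathscr R$, let $T_{\mathscr R}(y)$ be the contingent cone, and let
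$$C(y):=\{d:\langle\nabla g_i(y),d\rangle\ge0\text{ whenever }g_i(y)=0\}.$$
Abadie's condition is $T_{\mathscr R}(y)=C(y)$, and Guignard's condition is $\operatorname{cl}\operatorname{conv}T_{\mathscr R}(y)=C(y)$.

## 3. The Barycentric Error Bound

**Definition 3.1.** The *barycentric distance* from $x$ to $\mathscr R$ is
$$D_{\mathscr R}(x):=\inf_Y\{|\mathbb EY-x|+\mathbb E|Y-x|^2\}.$$
The *barycentric error bound* (BEB) holds at $\bar x$ if $D_{\mathscr R}\le\kappa\varphi$ near $\bar x$ for some $\kappa>0$.

Clearly
$$\operatorname{dist}(x,\mathscr R)^2\le D_{\mathscr R}(x)\le\operatorname{dist}(x,\mathscr R)+\operatorname{dist}(x,\mathscr R)^2,\tag{3.1}$$
so (EB) implies (BEB). Also, (BEB) at $\bar x$ implies (BEB) at all nearby feasible points. Variables that do not occur in the constraints have no effect on $D_{\mathscr R}$.

For the dual description of $D_{\mathscr R}$, set
$$\Gamma(x,p):=\inf_{y\in\mathscr R}\{\langle p,y-x\rangle+|y-x|^2\}=\operatorname{dist}(x-p/2,\mathscr R)^2-|p|^2/4.\tag{3.2}$$
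This function is finite and concave in $p$, and $\Gamma(x,0)\ge0$. Together with Lemma 2.2, this gives
$$D_{\mathscr R}(x)=\sup_{|p|\le1}\Gamma(x,p),\qquad\Gamma(x,tp)\ge t\,\Gamma(x,p)\quad(0\le t\le1).\tag{3.3}$$

**Proposition 3.1.** *Let $0<\delta\le1$ and $D_{\mathscr R}\le\kappa\varphi$ on $B(\bar x,\delta)$. Suppose that $\nabla f$ is bounded by $L$ and $L$-Lipschitz on $B(\bar x,2\delta)$, and that $\bar x$ minimizes $f$ on $\mathscr R\cap B(\bar x,2\delta)$. Then*
$$f(x)+\frac{2\kappa L}{\delta}\varphi(x)\ge f(\bar x)\qquad\text{for all }x\in B(\bar x,\delta).$$

*Proof.* Let $x\in B(\bar x,\delta)$. For every $y\in\mathscr R$,
$$f(\bar x)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{2L}\delta|y-x|^2.$$
For $y\in B(\bar x,2\delta)$, this follows from $f(\bar x)\le f(y)$ and Taylor's formula. For the other $y$, we have $|y-x|\ge\delta\ge|x-\bar x|$, so the left side is at most $2L|y-x|$. Taking expectations yields $f(\bar x)-f(x)\le(2L/\delta)D_{\mathscr R}(x)$. □

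The converse is easy when a free variable is available, since different test objectives can then be placed at different values of that variable. The interpolation below is the familiar construction of a smooth curve through a rapidly converging sequence; see [20].

**Theorem 3.1.** *Regard $g(x)\in K$ as a constraint on $(x,t)\in X\times\mathbb R$. The following assertions are equivalent.*

(i) *(BEB) holds at $\bar x$.*

(ii) *The constraints are image regular at $(\bar x,0)$ for $C^{1,1}$ objectives $f(x,t)$.*

(iii) *The constraints are image regular at $(\bar x,0)$ for $C^\infty$ objectives $f(x,t)$.*

*Proof.* Proposition 3.1 and Lemma 2.1 give (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails. By (3.3), there are $x_k\to\bar x$ and $|p_k|\le1$ with $\Gamma(x_k,p_k)>k^2\varphi(x_k)$, and hence $\Gamma(x_k,p_k/k)>k\varphi(x_k)$. Thus $u_k:=x_k-p_k/(2k)$ tends to $\bar x$ and
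$$|x_k-u_k|^2-\operatorname{dist}(u_k,\mathscr R)^2<-k\varphi(x_k).$$
Passing to a subsequence, we may also assume that $|u_k-\bar x|\le2^{-k^2}$.

Choose $C^\infty$ functions $\chi,\psi:\mathbb R\to[0,1]$ supported in $(3/4,5/4)$, with $\psi(1)=1$ and $\chi=1$ on the support of $\psi$. Put
$$u(t):=\bar x+\sum_k\chi(2^kt)(u_k-\bar x),\qquad h(t):=\sum_k\psi(2^kt)\operatorname{dist}(u_k,\mathscr R)^2.$$
In each series the supports are disjoint, and all differentiated series converge uniformly. Therefore $f(x,t):=|x-u(t)|^2-h(t)$ is $C^\infty$, is nonnegative on $\mathscr R\times\mathbb R$, and vanishes at $(\bar x,0)$. Since $f(x_k,2^{-k})<-k\varphi(x_k)$, assertion (iii) fails. □

In particular, (BEB) depends only on the behavior of $g$ near $\bar x$.

**Proposition 3.2.** *For a nonlinear program with $C^{1,1}$ constraints, (BEB) at $\bar x$ implies Guignard's condition at every feasible point near $\bar x$.*

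*Proof.* It suffices to treat the point $\bar x$, which we take to be $0$. Let $\langle v,\cdot\rangle\ge0$ on $T_{\mathscr R}(0)$. For each $\varepsilon>0$, there is $c_\varepsilon$ such that $\langle v,y\rangle\ge-\varepsilon|y|-c_\varepsilon|y|^2$ on $\mathscr R$.

Let $d\in C(0)$. Then $\varphi(td)=O(t^2)$ as $t\downarrow0$, so there are roundings $Y_t$ with $|\mathbb EY_t-td|+\mathbb E|Y_t|^2\le ct^2$. Hence
$$t\langle v,d\rangle\ge-\varepsilon\sqrt c\,t-(|v|+c_\varepsilon)ct^2.$$
Divide by $t$, and let first $t$ and then $\varepsilon$ tend to zero. We obtain $\langle v,d\rangle\ge0$. Since $T_{\mathscr R}(0)\subset C(0)$, the bipolar theorem completes the proof. □

## 4. Image Regularity Conditions for Nonlinear Programs

We now remove the free variable. Throughout this section, (P) is a nonlinear program and $g$ is $C^{2,1}$ near $\bar x$.

All properties under consideration are local, and they hold trivially if no constraint is active. We may therefore translate, delete the inactive constraints, and multiply $g$ by a cutoff function. Thus we assume that $\bar x=0$, that $g(0)=0$, and that each $g_i$ is $C^2$ on $\mathbb R^n$ with $L$-Lipschitz gradient, where $L\ge1$. Let $A$ be the matrix with rows $a_i:=\nabla g_i(0)$, and let $Q(d):=\frac12g''(0)[d,d]$. Then
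$$g(x)=Ax+Q(x)+O(|x|^3)\quad\text{as }x\to0.\tag{4.1}$$

For $I\subset\{1,\dots,m\}$, define
$$s_I:=\sum_{i\in I}g_i,\qquad\varphi_I:=\varphi+\sum_{i\in I}|g_i|,\qquad N_I:=\Big\{\sum_{i\in I}\mu_ia_i:\mu_i\ge0\Big\}.$$
Note that $s_I\ge0$ on $\mathscr R$. The cone $N:=N_{\{1,\dots,m\}}$ is dual to $C:=C(0)=\{d:Ad\ge0\}$. Fix $c_0$ such that, for all $I$ and $p$, the projection of $p$ onto $N_I$ has a representation with $\sum_{i\in I}\mu_i\le c_0|p|$.

Objectives minimized at $0$ first yield a weaker form of (BEB), in which the bias carries a small weight. For $0<\alpha\le1$, we say that $(W_\alpha)$ holds if there is $\beta\ge1$ such that, for all $I$ and all $x\ne0$ near $0$,
$$\inf_Y\Big\{\mathbb Es_I(Y)+|x|^{\alpha-1}\big(|x|\,|\mathbb EY-x|+\mathbb E|Y-x|^2\big)\Big\}\le\beta\varphi_I(x).\tag{$W_\alpha$}$$
Each $(W_\alpha)$ implies $(W_1)$.

**Lemma 4.1.** *Image regularity at $0$ for $C^2$ objectives implies $(W_1)$. For $0<\alpha<1$, image regularity at $0$ for $C^{1,\alpha}$ objectives implies $(W_\alpha)$.*

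*Proof.* Suppose that $(W_\alpha)$ fails, where $0<\alpha\le1$. By Lemma 2.2, there are a fixed set $I$, points $x_k$ with $r_k:=|x_k|\in(0,1]$ and $r_{k+1}\le r_k/4$, and vectors $v_k$ with $|v_k|\le r_k$, such that
$$G_k:=\inf_{\mathscr R}(s_I+q_k)>4^k\varphi_I(x_k),\qquad q_k(y):=r_k^{\alpha-1}\big(\langle v_k,y-x_k\rangle+|y-x_k|^2\big).$$
Testing with $y=0$ gives $0<G_k\le2r_k^{1+\alpha}$.

Choose a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ supported in $B(0,1/2)$, with $\chi(0)=1$. Set
$$b_k(y):=\chi\Big(\frac{y-x_k}{r_k}\Big)(q_k(y)-G_k),\qquad f:=s_I+\sum_{k\ge1}2^{-k}b_k.$$
The supports of the $b_k$ are disjoint and avoid $0$. For $j=0,1,2$, the derivatives of $b_k$ of order $j$ are bounded by $cr_k^{1+\alpha-j}$, with $c$ independent of $k$. Hence the $b_k$ are bounded in the $C^2$ norm if $\alpha=1$. If $\alpha<1$, they are bounded in the $C^{1,\alpha}$ norm, because $\min\{r^\alpha,r^{\alpha-1}t\}\le t^\alpha$. So $f$ belongs to the class in question.

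At a point of the support of $b_k$, the value of $f$ is a convex combination of the values of $s_I$ and $s_I+q_k-G_k$. Thus $f\ge0=f(0)$ on $\mathscr R$. However,
$$f(x_k)=s_I(x_k)-2^{-k}G_k<-(2^k-1)\varphi(x_k),$$
so (LIRC2) fails by Lemma 2.1. □

With $I=\emptyset$, condition $(W_1)$ bounds $\Gamma(x,p)$ for $|p|\le|x|$. The next lemma extends the bound to all $p$ within distance $O(|x|)$ of $N$.

**Lemma 4.2.** *Assume $(W_\alpha)$ and let $M\ge1$. There is $\kappa$ such that*
$$\Gamma(x,p)\le\kappa\big(|p|+|x|^{1-\alpha}\big)\varphi(x)\tag{4.2}$$
*for all $x\ne0$ near $0$ and all $|p|\le1$ with $\operatorname{dist}(p,N)\le M|x|$.*

*Proof.* Put
$$c_1:=4+c_0L,\qquad c_2:=2\beta(m+1)(c_0+c_1),\qquad\Lambda:=\max\{2c_0L+5,\ 1+4Lc_2\}.$$
Write $r:=|x|\le1$, $\theta:=\varphi(x)$ and $z_i:=g_i(x)+\theta\ge0$. There are at most $2^m$ numbers $\operatorname{dist}(p,N_I)/r$. Hence there is $\sigma=M\Lambda^j$, with $0\le j\le2^m$, such that none of them lies in $(\sigma,\Lambda\sigma]$.

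Consider the convex problem
$$\min\{\langle p,w\rangle+\Lambda\sigma r|w|:z+Aw\ge0\}.$$
The point $w=0$ is feasible. Since $\operatorname{dist}(p,N)\le Mr$, the function $\langle p,w\rangle+Mr|w|$ is bounded below on the feasible set. As $\Lambda\sigma>M$, a minimizer $w$ exists.

Let $I:=\{i:z_i+\langle a_i,w\rangle=0\}$. The optimality condition gives $\operatorname{dist}(p,N_I)\le\Lambda\sigma r$. By the choice of $\sigma$, this improves to $\operatorname{dist}(p,N_I)\le\sigma r$. Therefore there are $\mu_i\ge0$ with
$$\Big|p-\sum_{i\in I}\mu_ia_i\Big|\le\sigma r,\qquad\sum_{i\in I}\mu_i\le c_0|p|,\qquad\langle p,w\rangle\le-\Lambda\sigma r|w|,\tag{4.3}$$
where the last inequality follows by comparison with $w=0$.

*Case 1: $|w|\ge r/2$.* For $i\in I$, we have $\langle a_i,x+w\rangle=\langle a_i,x\rangle-z_i\ge-\theta-Lr^2$. Taking $y=0$ in (3.2) and using (4.3), we get
$$\begin{aligned}\Gamma(x,p)&\le\langle p,w\rangle-\langle p,x+w\rangle+r^2\\&\le-\Lambda\sigma r|w|+c_0|p|(\theta+Lr^2)+\sigma r(r+|w|)+r^2\\&\le c_0|p|\theta+\sigma r^2\big(c_0L+2-(\Lambda-1)/2\big)\le c_0|p|\theta.\end{aligned}$$

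*Case 2: $|w|<r/2$.* Put $x':=x+w$ and $r':=|x'|\in[r/2,3r/2]$. For every $i$,
$$|g_i(x')-z_i-\langle a_i,w\rangle|\le\theta+2Lr|w|,$$
and consequently
$$\varphi_I(x')\le(m+1)(\theta+2Lr|w|).\tag{4.4}$$
The vector $b:=p+2w-\sum_{i\in I}\mu_i\nabla g_i(x')$ satisfies $|b|\le\sigma r+r+c_0Lr'\le c_1\sigma r'$. For $y\in\mathscr R$, we have the identity
$$\langle p,y-x\rangle+|y-x|^2=\langle p,w\rangle+|w|^2+\langle p+2w,y-x'\rangle+|y-x'|^2,$$
while Taylor's formula gives
$$\sum_{i\in I}\mu_i\langle\nabla g_i(x'),y-x'\rangle\le c_0|p|\big(s_I(y)+\varphi_I(x')\big)+c_0L|y-x'|^2.$$
Thus, for every rounding $Y$,
$$\Gamma(x,p)\le-(\Lambda-1)\sigma r|w|+c_0|p|\big(\mathbb Es_I(Y)+\varphi_I(x')\big)+c_1\sigma\big(r'|\mathbb EY-x'|+\mathbb E|Y-x'|^2\big).$$
Applying $(W_\alpha)$ at $x'$ and then (4.4), we obtain
$$\Gamma(x,p)\le-(\Lambda-1)\sigma r|w|+c_2\sigma(|p|+r^{1-\alpha})(\theta+2Lr|w|).$$
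Since $|p|+r^{1-\alpha}\le2$, the terms containing $|w|$ have a nonpositive sum by the choice of $\Lambda$. Finally, $\sigma\le M\Lambda^{2^m}$, which proves (4.2). □

To handle the remaining vectors $p$, we show that $C$ is generated by directions that are feasible to second order. Let $P:=\mathbb R^m_+ +A\mathbb R^n$, which is a polyhedral cone, and put
$$\eta(d):=\operatorname{dist}(Q(d),P),\qquad T:=\{d\in C:\eta(d)=0\}.$$
The set $T$ is a closed cone. By (4.1),
$$\eta(y)=O(|y|^3)\quad\text{as }y\to0\text{ in }\mathscr R,\tag{4.5}$$
and hence $T_{\mathscr R}(0)\subset T$. For $d\in C$, choose $w_d$ with $\operatorname{dist}(Aw_d+Q(d),\mathbb R^m_+)=\eta(d)$. Again by (4.1), the arc $x_t:=td+t^2w_d$ satisfies
$$\varphi(x_t)\le t^2\eta(d)+O(t^3)\quad\text{as }t\downarrow0.\tag{4.6}$$

**Lemma 4.3.** *If the constraints are image regular at $0$ for $C^2$ objectives, then $\operatorname{conv}T=C$.*

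*Proof.* Fix $I$, and put $a:=\sum_{i\in I}a_i$ and
$$\Phi:=\{d\in C:\langle a_i,d\rangle=0\text{ for }i\in I\}=\{d\in C:\langle a,d\rangle=0\}.$$
Let $v$ be a unit vector with $\langle v,\cdot\rangle\ge0$ on $T\cap\Phi$. We show that $\langle v,\cdot\rangle\ge0$ on $\Phi$.

By Lemmas 4.1 and 4.2, there is $\kappa$ such that $\Gamma(x,p)\le\kappa\varphi(x)$ for $x\neq0$ near $0$, $|p|\le1$ and $\operatorname{dist}(p,N)\le2|x|$. Let $d\in\Phi\setminus\{0\}$ and $j\in\mathbb N$. For small $t>0$, this estimate applies to the point $x_t$ of (4.6) and to $p=t(ja+|d|v)$. If $y_t\in\mathscr R$ attains the infimum in (3.2), then
$$\Big\langle ja+|d|v,\frac{y_t-x_t}t\Big\rangle+\Big|\frac{y_t-x_t}t\Big|^2\le\kappa\eta(d)+O(t).$$
So $y_t/t$ is bounded as $t\downarrow0$. It has a cluster point $d_j\in T$, and
$$j\langle a,d_j\rangle+|d|\langle v,d_j-d\rangle+|d_j-d|^2\le\kappa\eta(d).$$
Since $\langle a,d_j\rangle\ge0$, the sequence $(d_j)$ is bounded and $\langle a,d_j\rangle\to0$. Its cluster points lie in $T\cap\Phi$, where $\langle v,\cdot\rangle\ge0$. We conclude that
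$$|d|\langle v,d\rangle\ge-\kappa\eta(d)\qquad\text{for all }d\in\Phi.\tag{4.7}$$

Next let $y\in\mathscr R\setminus\{0\}$ be near $0$, let $d$ be its projection onto $\Phi$, and put $\omega(y):=s_I(y)+|y|^2$. In this paragraph, $c$ denotes constants independent of $y$. We have $\langle a_i,y\rangle\ge-L|y|^2$ for all $i$, and $|\langle a_i,y\rangle|\le L\omega(y)$ for $i\in I$. Hoffman's lemma gives $|y-d|\le c\,\omega(y)$. Since $|d|\le|y|$, it follows from (4.5) that
$$\eta(d)\le\eta(y)+|Q(y)-Q(d)|\le c|y|\,\omega(y).$$
If $|d|\ge|y|/2$, then (4.7) yields $\langle v,y\rangle\ge-c\,\omega(y)$. If $|d|<|y|/2$, the same inequality follows from $|y|\le2|y-d|$.

Hence, for a suitable $c$, the $C^2$ function $f:=\langle v,\cdot\rangle+c\,\omega$ has a local minimum on $\mathscr R$ at $0$. By hypothesis, $f+\rho\varphi\ge0$ near $0$ for some $\rho$. For $d\in\Phi$, both $\omega(td)$ and $\varphi(td)$ are $O(t^2)$ as $t\downarrow0$. Therefore $\langle v,d\rangle\ge0$.

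By the bipolar theorem, $\operatorname{conv}(T\cap\Phi)$ is dense in $\Phi$, so it contains the relative interior of $\Phi$. Every $d\in C$ lies in this relative interior for $I=\{i:\langle a_i,d\rangle=0\}$. □

**Lemma 4.4.** *Assume $(W_\alpha)$ and $\operatorname{conv}T=C$. Then there is $\kappa$ such that (4.2) holds for all $x\ne0$ near $0$ and all $|p|\le1$. In particular, (BEB) holds at $0$.*

*Proof.* If $C=\{0\}$, then $N=\mathbb R^n$ and Lemma 4.2 applies. Otherwise, the polyhedral cone $C=\operatorname{conv}T$ is generated by finitely many nonzero $d_1,\dots,d_k\in T$. Choose $c_3$ such that every unit vector of $C$ is a nonnegative combination of them with coefficient sum at most $c_3$.

On the arc (4.6) belonging to $d_j$, we have $\varphi(x_t)=O(t^3)$. Condition $(W_1)$ with $I=\emptyset$ gives roundings $Y_{j,t}$ with $|\mathbb EY_{j,t}-x_t|=O(t^2)$ and $\mathbb E|Y_{j,t}-x_t|^2=O(t^3)$. Hence there is $c_4$ such that
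$$|\mathbb EY_{j,t}-td_j|+\mathbb E|Y_{j,t}|^2\le c_4t^2\qquad\text{for all }j\text{ and all small }t>0.$$

Write $r:=|x|$, $\theta:=\varphi(x)$ and $\Delta:=\operatorname{dist}(p,N)$, and suppose that $\Delta>0$. By Moreau's decomposition, some unit vector $d\in C$ satisfies $\langle p,d\rangle=-\Delta$. So $\langle p,d_j\rangle\le-\Delta/c_3$ for some $j$. Moreover, $\langle a_i,x\rangle\ge-\theta-Lr^2$ for all $i$, and projecting $p$ onto $N$ gives
$$-\langle p,x\rangle\le\Delta r+c_0|p|(\theta+Lr^2).$$
With $t:=2c_3r$ and $M:=8c_3^2c_4+c_0L+2$, we obtain
$$\Gamma(x,p)\le\langle p,\mathbb EY_{j,t}\rangle+2\mathbb E|Y_{j,t}|^2-\langle p,x\rangle+2r^2\le c_0|p|\theta-\Delta r+Mr^2.$$
This proves (4.2) when $\Delta\ge Mr$. When $\Delta\le Mr$, Lemma 4.2 applies. Finally, (BEB) follows from (3.3) and $D_{\mathscr R}(0)=0$. □

We can now prove the main result.

**Theorem 4.1.** *Let $g:\mathbb R^n\to\mathbb R^m$ be continuous, let $\mathscr R=\{x:g(x)\ge0\}$, and let $g$ be $C^{2,1}$ near $\bar x\in\mathscr R$. The following assertions are equivalent.*

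(i) *The constraints are image regular at $\bar x$ for $C^2$ objectives.*

(ii) *The constraints are image regular at every feasible point near $\bar x$ for $C^{1,1}$ objectives.*

(iii) *(BEB) holds at $\bar x$.*

(iv) *There are $\kappa>0$ and a neighborhood $U$ of $\bar x$ such that $\operatorname{dist}(\cdot,\mathscr R)^2\le\kappa\varphi$ on $U$ and, for every $u\in U$ and every point $y\in\mathscr R$ nearest to $u$, there is $\lambda\in\mathbb R^m_+$ with*
$$y-u=\sum_i\lambda_i\nabla g_i(y),\qquad\langle\lambda,g(y)\rangle=0,\qquad\sum_i\lambda_i\le\kappa.$$

*Proof.* Lemmas 4.1, 4.3 and 4.4 give (i)⇒(iii). Proposition 3.1 gives (iii)⇒(ii), and (ii)⇒(i) is clear.

(iii)⇒(iv). The error bound follows from (3.1). Let $u$ be near $\bar x$, let $y$ be a nearest feasible point, and put $f:=\frac12|\cdot-u|^2$. Then $y$ is near $\bar x$ as well. For $x$ near $y$ and every rounding $Y$,
$$f(y)\le\mathbb Ef(Y)=f(x)+\langle x-u,\mathbb EY-x\rangle+\tfrac12\mathbb E|Y-x|^2.$$
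Since $|x-u|\le1$, it follows that $f(y)\le f(x)+\kappa\varphi(x)$. The first order condition at the local minimizer $y$ of $f+\kappa\max\{0,-g_1,\dots,-g_m\}$ provides $\lambda$.

(iv)⇒(iii). Choose $\varepsilon\in(0,1/2]$ with $B(\bar x,2\varepsilon)\subset U$. Let $x\in B(\bar x,\varepsilon)$ and $|p|\le1$ satisfy $\Gamma(x,p)>0$. Then $x\notin\mathscr R$, so $\theta:=\varphi(x)>0$. The function $\gamma(t):=\Gamma(x,tp)$ is continuous, and it is nonnegative on $[0,1]$ by (3.3). Also, $\gamma(0)\le\kappa\theta$.

For $t\in[0,\varepsilon]$, let $y_t$ minimize $q_t(y):=t\langle p,y-x\rangle+|y-x|^2$ on $\mathscr R$. Since $q_{2t}(y_t)\ge\gamma(2t)\ge0$,
$$|y_t-x|^2=2\gamma(t)-q_{2t}(y_t)\le2\gamma(t).\tag{4.8}$$
The point $y_t$ is nearest to $x-tp/2\in U$. Let $\lambda^t$ be its multiplier from (iv), and put $\ell_t:=q_t-2\langle\lambda^t,g\rangle$. Then $\nabla\ell_t(y_t)=0$, the gradient of $\ell_t$ is Lipschitz with constant $c:=2+2\kappa L$, and $\ell_t(x)\le2\kappa\theta$.

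Suppose that $y_s$ and $y_t$ have the same active constraints and that $\gamma(s)\ge\kappa\theta$. Then $\langle\lambda^t,g(y_s)\rangle=0$. By (4.8),
$$\begin{aligned}\gamma(t)\le q_t(y_s)=\ell_t(y_s)&\le2\kappa\theta+c|x-y_t|\,|y_s-x|+c|y_s-x|^2\\&\le\tfrac12\gamma(t)+(2+2c^2+2c)\gamma(s).\end{aligned}$$
Thus $\gamma(t)<\Lambda\gamma(s)$, where $\Lambda:=5+4c^2+4c$.

If $\gamma(\varepsilon)>\Lambda^{2^m}\kappa\theta$, then $\gamma$ takes each of the $2^m+1$ values $\Lambda^j\kappa\theta$, $0\le j\le2^m$, on $[0,\varepsilon]$. Two of the corresponding minimizers have the same active constraints, which contradicts the preceding paragraph. Therefore
$$\Gamma(x,p)\le\gamma(\varepsilon)/\varepsilon\le\Lambda^{2^m}\kappa\theta/\varepsilon,$$
and (3.3) gives (BEB). □

**Remark 4.1.** Neither half of (iv) can be omitted. The constraint $-x^2\ge0$ satisfies the square root error bound but not the multiplier condition. Conversely, the system
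$$x_1x_2=x_1x_3=x_2x_3,\qquad x_1x_2x_3=0$$
defines the three coordinate axes. If $(t,0,0)$ is nearest to $u$, then $|u_2|,|u_3|\le|t|$. The gradients of $x_1x_2-x_2x_3$ and $x_1x_3-x_2x_3$ at this point are $(0,t,0)$ and $(0,0,t)$, and the other axes are analogous. So the multiplier condition holds, while the square root error bound fails along $(t,t,t)$.

For objectives with only Hölder continuous gradients, the linear error bound remains necessary.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $0<\alpha<1$. The constraints are image regular at $\bar x$ for $C^{1,\alpha}$ objectives if and only if (EB) holds at $\bar x$.*

*Proof.* Under (EB), comparison with a nearest feasible point gives local exactness for every locally Lipschitz objective.

Conversely, $C^2$ functions are $C^{1,\alpha}$, so Lemmas 4.1, 4.3 and 4.4 give (4.2) for all $|p|\le1$. We may assume that $\kappa\ge1$. Put $\varepsilon:=1/(6\kappa L)$, and let $x\notin\mathscr R$ be near $0$, with $|x|^{1-\alpha}\le\varepsilon$. By Lemma 2.2, there is a rounding with
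$$\varepsilon|\mathbb EY-x|+\mathbb E|Y-x|^2\le3\kappa\varepsilon\varphi(x).$$
The point $x^+:=\mathbb EY$ satisfies $|x^+-x|\le3\kappa\varphi(x)$ and
$$g_i(x^+)\ge\mathbb Eg_i(Y)-L\,\mathbb E|Y-x^+|^2\ge-L\,\mathbb E|Y-x|^2\ge-\tfrac12\varphi(x).$$
Repeat this step, stopping if a feasible point is reached. The total length of the steps is at most $6\kappa\varphi(x)$. If $x$ is close enough to $0$, all iterates stay in the neighborhood where the step is available, and they end at or converge to a feasible point. Hence $\operatorname{dist}(x,\mathscr R)\le6\kappa\varphi(x)$. □

## 5. Applications and Examples

Complementarity, vanishing, switching and cardinality constraints with affine data are written with products of two affine functions. For such systems, the converse of Proposition 3.2 holds. The resulting test is finite, since the cones in Guignard's condition depend only on the signs of the factors.

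**Theorem 5.1.** *In a nonlinear program, let each $g_i$ be a product of two affine functions, where constant factors are allowed. The constraints are image regular at $\bar x$ for $C^2$ objectives if and only if Guignard's condition holds at every feasible point near $\bar x$.*

*Proof.* Necessity follows from Theorem 4.1 and Proposition 3.2. For sufficiency, we prove (BEB) by induction on the number $\nu$ of distinct hyperplanes through $\bar x$ that are zero sets of factors. If $\nu=0$, then $\varphi=0$ near $\bar x$.

Let $\nu>0$ and $\bar x=0$. Delete the constraints that are inactive or identically zero; we may assume that some remain. If only one factor of $g_i$ vanishes at $0$, replace the other by its sign at $0$. Near $0$, these operations preserve $\mathscr R$ and the linearized cones, and they change $\varphi$ only within constant factors.

Each $g_i$ is now linear or a product of two linear forms. Thus $\mathscr R$ is a finite union of polyhedral cones, and by homogeneity Guignard's condition holds at all its points. Each cone $\operatorname{conv}T_{\mathscr R}(y)$ is finitely generated, so it equals $C(y)$. After factoring out the common kernel of the linear forms, every unit vector lies on fewer than $\nu$ of the hyperplanes. In the notation of Section 4, we have $T=\mathscr R$, and hence $\operatorname{conv}T=C$. By Lemma 4.4, it remains to verify $(W_1)$.

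Fix $I$, and let $J$ consist of those $i\in I$ for which $g_i$ is linear. Add the constraints $-g_i\ge0$, $i\in J$. The new feasible set is $\mathscr R':=\mathscr R\cap V$, where $V:=\{d:\langle a_i,d\rangle=0\text{ for }i\in J\}$, and the new constraint violation is at most $\varphi_I$. At $y\in\mathscr R'$, the new contingent and linearized cones are $T_{\mathscr R}(y)\cap V$ and $C(y)\cap V$. The forms $\langle a_i,\cdot\rangle$, $i\in J$, are nonnegative on $T_{\mathscr R}(y)$. Therefore $\operatorname{conv}(T_{\mathscr R}(y)\cap V)=C(y)\cap V$, and Guignard's condition is inherited.

By the induction hypothesis, the new system satisfies (BEB) at each of its feasible unit vectors. Near the other unit vectors, its violation is bounded away from zero, while $D_{\mathscr R'}\le2$ on the unit sphere. Compactness gives $D_{\mathscr R'}(\hat x)\le\kappa\varphi_I(\hat x)$ for all $|\hat x|=1$.

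Let $x=r\hat x$ with $0<r\le1$, and let $\hat Y$ be a rounding with values in $\mathscr R'$. Then $s_I(r\hat Y)=r^2s_{I\setminus J}(\hat Y)$. By Taylor's formula, with $c$ depending only on $g$,
$$\mathbb Es_{I\setminus J}(\hat Y)\le\varphi_I(\hat x)+c\big(|\mathbb E\hat Y-\hat x|+\mathbb E|\hat Y-\hat x|^2\big).$$
Using $Y=r\hat Y$, we see that the left side of $(W_1)$ is at most $(1+(c+1)\kappa)r^2\varphi_I(\hat x)$. Since $r^2\varphi_I(\hat x)\le\varphi_I(x)$, condition $(W_1)$ follows. □

**Corollary 5.1.** *For either of the following systems in finite dimensions, every local minimizer of a $C^{1,1}$ objective $f$ is a local minimizer of $f+\rho\varphi$ for large $\rho$.*

(i) *The system $x\in P_1$, $y\in P_2$, $x_iy_i=0$ $(i=1,\dots,n)$, where $P_1,P_2\subset\mathbb R^n$ are polyhedra given by affine inequalities.*

(ii) *The finite system $G_i\ge0$, $H_i\ge0$, $G_iH_i\le0$, $b_j\ge0$, $h_k=0$ with $C^2$ data, provided that those of the functions $G_i,H_i,b_j,h_k$ that vanish at the minimizer have linearly independent gradients there.*

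*Proof.* (i) We use the observation made for cardinality constraints in [21]. At a feasible point, each linearized constraint involves only $d_x$ or only $d_y$. If $(d_x,d_y)$ is in the linearized cone, then $(d_x,0)$ and $(0,d_y)$ are feasible directions. So Guignard's condition holds everywhere, and Theorems 5.1 and 4.1 apply.

(ii) Complete the vanishing functions to local $C^2$ coordinates. Up to positive factors and inactive constraints, the system splits into independent blocks $\{s\ge0\}$, $\{s=0\}$ and $\{s\ge0,\ t\ge0,\ st\le0\}$. This product satisfies Guignard's condition everywhere, so the same theorems apply. The conclusion is invariant under the change of coordinates. □

Neither strict complementarity nor a second order sufficient condition is needed here.

**Example 5.1** (independence of Abadie's condition). The system $x_1\ge0$, $x_2\ge0$, $-x_1x_2\ge0$ satisfies (BEB) at $0$ by Theorems 5.1 and 4.1, but it satisfies neither (EB) nor Abadie's condition. For $x_1,x_2>0$, round $x$ to $(x_1+x_2,0)$ with probability $x_1/(x_1+x_2)$, and otherwise to $(0,x_1+x_2)$. Then $\mathbb EY=x$ and $\mathbb E|Y-x|^2=2x_1x_2$.

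On the other hand, the system $x_1^2\pm x_2\ge0$, $-x_2^2\ge0$ satisfies Abadie's condition at $0$. It violates Guignard's condition at every other feasible point, so (BEB) fails at $0$.

**Example 5.2** ($C^2$ cannot be replaced by $C^3$ in Theorem 4.1(i)). Let $g(x)=x_1x_2(x_1-x_2)$ and $\bar x=0$. Guignard's condition holds everywhere, because $\nabla g\ne0$ at the other zeros of $g$ and $\mathscr R$ contains both axes. On a ray where $g<0$, the distance to $\mathscr R$ has order $|x|$ and $\varphi$ has order $|x|^3$. So (BEB) fails by (3.1).

Let $f$ be $C^3$ with $f\ge f(0)=0$ on $\mathscr R$ near $0$. Then $\nabla f(0)=0$, so $f=q+R$, where $q$ is a quadratic form, $R(x)=O(|x|^3)$ and $\nabla R(x)=O(|x|^2)$. Since $q\ge0$ on $\mathscr R$ and $\mathscr R\cup(-\mathscr R)=\mathbb R^2$, we have $q\ge0$.

Suppose that $x_k\to0$, $f(x_k)<-k\varphi(x_k)$ and $x_k/|x_k|\to d$. Then $q(d)=0$ and $g(d)\le0$. The case $g(d)<0$ contradicts $f\ge R=O(|x|^3)$, so $g(d)=0$. The projection $y_k$ of $x_k$ onto the line $\mathbb Rd$ is feasible, and $R(y_k)=f(y_k)\ge0$. Hence, for large $k$,
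$$f(x_k)\ge R(x_k)\ge-c|x_k|^2|x_k-y_k|\ge-c'\varphi(x_k),$$
a contradiction. Thus the constraint is image regular at $0$ for $C^3$ objectives. In particular, the free variable in Theorem 3.1 cannot be omitted.

**Example 5.3** ($C^{2,1}$ cannot be replaced by $C^{2,\alpha}$). Let $0<\alpha<1$ and $\psi(t):=t|t|^\alpha$. The $C^{2,\alpha}$ equations
$$x_1x_2-|x_1|^{2+\alpha}=0,\qquad x_2^2-|x_1|^{2+2\alpha}=0$$
define the graph of $\psi$. Near $0$,
$$\varphi(x)=\max\{|x_1|,|x_2+\psi(x_1)|\}\,|x_2-\psi(x_1)|\ge c|x|\,|x_2-\psi(x_1)|.$$
Let a $C^2$ function $f$ have a local minimum on $\mathscr R$ at $0$. Then $\partial_1f(0)t+\partial_2f(0)\psi(t)+O(t^2)\ge0$ for small $t$ of both signs, which forces $\nabla f(0)=0$. Consequently, near $0$,
$$f(x)\ge f(x_1,\psi(x_1))-c'|x|\,|x_2-\psi(x_1)|\ge f(0)-\rho\varphi(x)$$
for some $\rho$. So assertion (i) of Theorem 4.1 holds. However, $T_{\mathscr R}(0)$ is a line and $C(0)=\mathbb R^2$, so (BEB) fails by Proposition 3.2.

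## 6. Conclusions

For nonlinear programs with $C^{2,1}$ constraints, the barycentric error bound is the weakest constraint qualification for exact penalization of $C^2$ objectives, as Guignard's condition is for the existence of Lagrange multipliers. Exactness for all such objectives at one point implies the same property at all nearby feasible points, with the explicit penalty parameter of Proposition 3.1. For objectives whose gradients are only Hölder continuous, the weakest qualification is the linear error bound.

Two questions are not settled here. The first is to characterize image regularity for $C^k$ objectives with $k\ge3$ and no free variable, where Example 5.2 shows that the answer is different. The second is whether the free variable in Theorem 3.1 can be removed for $C^2$ objectives under smooth semidefinite or second order cone constraints.

## References

[1] F.J. Gould, J.W. Tolle, A necessary and sufficient qualification for constrained optimization, SIAM J. Appl. Math. 20 (1971), 164-172.

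[2] M. Guignard, Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space, SIAM J. Control 7 (1969), 232-241.

[3] F. Giannessi, Constrained Optimization and Image Space Analysis, Volume 1, Springer, New York, 2005.

[4] P.H. Dien, G. Mastroeni, M. Pappalardo, P.H. Quang, Regularity conditions for constrained extremum problems via image space, J. Optim. Theory Appl. 80 (1994), 19-37.

[5] C. Yao, C. Tammer, C. Günther, Image regularity conditions based on nonconvex separation with applications, J. Nonlinear Var. Anal. 9 (2025), 481-498.

[6] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] J.V. Burke, An exact penalization viewpoint of constrained optimization, SIAM J. Control Optim. 29 (1991), 968-998.

[8] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán, J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844, 2026.

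[9] M.V. Dolgopolik, A unifying theory of exactness of linear penalty functions, Optimization 65 (2016), 1167-1202.

[10] F. García-Castaño, M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495, 2026.

[11] M.E. Abbasov, The unified separation condition: a geometric constraint qualification for smooth and nonsmooth optimization, arXiv:2609.16981, 2026.

[12] E.R. Avakov, A.V. Arutyunov, A.F. Izmailov, Exact penalties for optimization problems with 2-regular equality constraints, Comput. Math. Math. Phys. 48 (2008), 346-353.

[13] M. Anitescu, On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints, SIAM J. Optim. 15 (2005), 1203-1236.

[14] D. Ralph, S.J. Wright, Some properties of regularization and penalization schemes for MPECs, Optim. Methods Softw. 19 (2004), 527-556.

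[15] A. Agrachev, P. Lee, Optimal transportation under nonholonomic constraints, Trans. Amer. Math. Soc. 361 (2009), 6019-6047.

[16] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Oper. Res. 17 (1969), 680-684.

[17] H.A. Le Thi, T. Pham Dinh, H.V. Ngai, Exact penalty and error bounds in DC programming, J. Global Optim. 52 (2012), 509-535.

[18] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42-47.

[19] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263-265.

[20] A. Kriegl, P.W. Michor, The Convenient Setting of Global Analysis, American Mathematical Society, Providence, 1997.

[21] O.P. Burdakov, C. Kanzow, A. Schwartz, Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method, SIAM J. Optim. 26 (2016), 397-425.
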